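\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{Modified Blackwell Approachability: A Short Proof and Its Consequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider repeated games with perturbed vector losses in which the running
average of the losses is corrected by a momentum term. Misra, Wisniewski,
Kalles{\o}e and Bujorianu formulated a version of Blackwell's Approachability
theorem for this modified average as the main theorem of their work on Robust
Correlated Equilibrium. We give a short, self-contained proof of both
directions. Sufficiency follows by expanding one square and summing the
resulting bound over the times $1,4,9,\dots$. Necessity follows by testing a
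strategy against a deterministic sequence of moves. No martingale theorem,
concentration inequality or minimax theorem is used. The proof also gives a
rate of convergence, and it covers arbitrary bounded disturbances, as those
authors conjectured.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A controller that shares a system with other decision-makers often has to keep
several long-run quantities small, whatever the others do. Blackwell's
Approachability theorem \cite{blackwell} says when this is possible for the
time average of a vector loss. Hart and Mas-Colell \cite{hart} applied it to
regrets and obtained decentralized learning of Correlated Equilibria. For costs
subject to disturbances, Misra, Wisniewski, Kalles{\o}e and Bujorianu
\cite{misra} add a momentum term to the average. Their main theorem
\cite[Section 5.3.1]{misra} states that Blackwell's condition still
characterizes Approachability, and that Blackwell's strategy still works when
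it is driven by the modified average.

The argument in \cite{misra}, the only one we know for this theorem, treats
sufficiency. It carries the momentum terms through a sum over time, and then
uses a lemma on the autonomous part of the recursion, the Azuma--Hoeffding
inequality and the Borel--Cantelli lemma. For ordinary averages, the closest
treatment is Perchet's survey \cite{perchet}. There, almost sure convergence
comes from an auxiliary supermartingale and Doob's inequality (Corollary 1.1),
and necessity comes from the minimax theorem and a law of large numbers
(Theorem 1.3). Proposition 1.7 of \cite{perchet} tolerates small errors in
Blackwell's inequality. Together with identity \eqref{eq:identity} below and a
comparison of two projections, it would also give sufficiency, but it rests on
the same supermartingale argument. Recent short treatments such as
\cite[Theorem 2.7]{kwon} bound ordinary averages when Blackwell's inequality
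holds for the realized losses, so the randomness of the actions does not
enter.

Our proof dispenses with these tools, and its ingredients are classical. The
expansion of the squared distance is Blackwell's \cite{blackwell}. The passage
through perfect squares is Rajchman's device for the strong law of large
numbers (see \cite[Theorem 5.1.2]{chung}), and related second-moment arguments
appear in game theory in \cite{hart,lehrer}. Telgarsky \cite{telgarsky} showed
that minimax theory can be avoided by letting the opponent respond to a known
strategy. What is specific to the modified average is that it telescopes
exactly, and that its momentum term changes Blackwell's expansion by only a
bounded amount.

\textbf{Summary of contributions}: 1. We prove both directions of the modified
Approachability theorem, using only projection onto a convex set and the
monotone and bounded convergence theorems. 2. We obtain an explicit bound of
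order $1/t$ on the mean squared distance to the target. 3. We confirm the
conjecture in \cite[Section 7]{misra} that the theorem holds for continuous but
bounded disturbances.

\textbf{Paper Outline}: Sections 2 and 3 fix the notation and the game.
Section 4 contains the theorem and its whole proof. Section 5 draws two
consequences, and Section 6 concludes.

\section{Notation}
\begin{itemize}
  \item $\Delta(U)$ is the set of probability vectors on a finite set $U$, and
  $\Ex$ denotes expectation.
  \item $x\cdot y$ and $\norm{x}$ are the Euclidean scalar product and norm.
  The componentwise positive part of $x$ is $[x]_+$.
  \item $\cA\subset\mathbb{R}^L$ is a nonempty closed convex set, possibly
  unbounded. Its support function is
  $w_\cA(\Lambda):=\sup_{z\in\cA}\Lambda\cdot z$.
  \item $P(y)$ is the point of $\cA$ nearest to $y$, and
  $\dist(y,\cA):=\norm{y-P(y)}$. The standard inequality
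  $(y-P(y))\cdot(z-P(y))\le0$ for $z\in\cA$ says that
  \begin{equation}\label{eq:projection}
     w_\cA(\Lambda)=\Lambda\cdot P(y)\quad\text{for }\Lambda=y-P(y).
  \end{equation}
\end{itemize}

\section{Problem setup and formulation}

\subsection{Repeated game with perturbed losses}
Players 1 and 2 have finite action sets $U^1$ and $U^2$, and disturbances lie
in $\cD=\{1,\dots,D\}$. The loss of Player 1 is given by a map
$l:U^1\times U^2\times\cD\to\mathbb{R}^L$. For $q\in\Delta(U^1)$ we write
$l(q,b,d):=\sum_a q(a)\,l(a,b,d)$. Fix a constant $M$ that bounds both
$\dist(0,\cA)$ and all the norms $\norm{l(a,b,d)}$.

At time $t=1,2,\dots$, a strategy of Player 1 selects $q_t\in\Delta(U^1)$ as a
function of the past, and the action $a_t$ is drawn from $q_t$. The pair
$(b_t,d_t)$, which we call the move of the \emph{opponent}, may be random and
may depend on the past in any way. Moves are simultaneous: given the past,
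$a_t$ and $(b_t,d_t)$ are independent. We put
\[
  l_t:=l(a_t,b_t,d_t),\qquad \bar l_t:=\frac1t\sum_{s=1}^t l_s .
\]

\subsection{The modified average}
As in \cite{misra}, let $y_0=0$, $y_1=l_1$ and, for $t\ge1$,
\begin{equation}\label{eq:update}
  y_{t+1}=\Big(1-\frac1{t+1}\Big)y_t+\frac{l_{t+1}}{t+1}
          +\frac{y_t-y_{t-1}}{t+1}.
\end{equation}
Without the last term, $y_t$ would equal $\bar l_t$. With it, $y_t$ can leave
the convex hull of the losses: the constant loss $l\equiv1$ gives $y_2=3/2$.

\begin{defn}[Approachability of $y_t$]
The set $\cA$ is \emph{Approachable} if Player 1 has a strategy under which,
against every opponent,
\begin{equation}\label{eq:approach}
  \dist(y_t,\cA)\to0\quad\text{almost surely.}
\end{equation}
\end{defn}

\section{Convergence analysis of the modified average}

We now state the theorem of \cite{misra}, with a rate added.

\begin{thm}\label{th:main}
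Consider the following condition on the game and rule of play.
\begin{itemize}
  \item[(B)] For each $\Lambda\in\mathbb{R}^L$, some $q_\Lambda\in\Delta(U^1)$
  satisfies
  \begin{equation}\label{eq:B}
    \Lambda\cdot l(q_\Lambda,b,d)\le w_\cA(\Lambda)
    \quad\forall b\in U^2,\ d\in\cD.
  \end{equation}
  \item[(S)] Whenever $t\ge1$ and $y_t\notin\cA$, the mixed action $q_{t+1}$
  satisfies \eqref{eq:B} for $\Lambda=y_t-P(y_t)$. All other mixed actions are
  arbitrary.
\end{itemize}
The set $\cA$ is Approachable if and only if (B) holds. In that case every
strategy obeying (S) achieves \eqref{eq:approach} against every opponent, and
\begin{equation}\label{eq:rate}
  \Ex\,\dist^2(y_t,\cA)\le 54M^2/t\qquad(t\ge1).
\end{equation}
\end{thm}

\begin{pf}
Write $p_t:=P(y_t)$, $\Lambda_t:=y_t-p_t$, $\delta_t:=\norm{\Lambda_t}$ and
$v_t:=t(y_t-y_{t-1})$.

\emph{Bounds valid for all play.}
Multiplying \eqref{eq:update} by $t+1$ gives
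$(t+1)y_{t+1}-y_t=(ty_t-y_{t-1})+l_{t+1}$, which telescopes to
\begin{equation}\label{eq:identity}
  y_t=\bar l_t+y_{t-1}/t .
\end{equation}
Since $\norm{y_1}\le M$, induction gives $\norm{y_t}\le M+2M/t\le2M$ for
$t\ge2$. Also $v_1=l_1$, and \eqref{eq:update} reads
$v_{t+1}=l_{t+1}-y_{t-1}$. Hence, for all $t\ge1$,
\begin{equation}\label{eq:bounds}
  \norm{y_t}\le2M,\qquad\norm{v_t}\le3M,\qquad\delta_t\le3M.
\end{equation}

\emph{Sufficiency.}
Assume (B). Then strategies obeying (S) exist; fix one, and fix any opponent.
Conditioning on the first $t$ rounds and on $(b_{t+1},d_{t+1})$, we get from
\eqref{eq:B} and \eqref{eq:projection} that
\begin{equation}\label{eq:drift}
  \Ex[\Lambda_t\cdot(l_{t+1}-p_t)]\le0 .
\end{equation}
(If $y_t\in\cA$, then $\Lambda_t=0$ and the action does not matter.) Next,
$(t+1)(y_{t+1}-p_t)=t\Lambda_t+r_t$, where
\[
  r_t:=\Lambda_t+v_{t+1}=(l_{t+1}-p_t)+v_t/t .
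\]
Since $\delta_{t+1}\le\norm{y_{t+1}-p_t}$, expanding the square gives
\begin{multline}\label{eq:square}
  (t+1)^2\delta_{t+1}^2\le t^2\delta_t^2+2t\,\Lambda_t\cdot(l_{t+1}-p_t)\\
  +2\Lambda_t\cdot v_t+\norm{r_t}^2 .
\end{multline}
By \eqref{eq:bounds}, the last two terms total at most $18M^2+36M^2$. By
\eqref{eq:drift}, the quantity $t^2\,\Ex\delta_t^2$ therefore grows by at most
$54M^2$ per round. At $t=1$ it is at most $9M^2$, so \eqref{eq:rate} follows.

Summing \eqref{eq:rate} over $t=k^2$ gives $\Ex\sum_k\delta_{k^2}^2<\infty$.
The series is thus finite almost surely, and so $\delta_{k^2}\to0$ almost
surely. If $k^2\le t<(k+1)^2$, then $y_t$ is reached from $y_{k^2}$ in at most
$2k$ steps, each of length at most $3M/k^2$ by \eqref{eq:bounds}. Hence
\begin{equation}\label{eq:gap}
  \delta_t\le\delta_{k^2}+6M/k ,
\end{equation}
which proves \eqref{eq:approach}.

\emph{Necessity.}
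Fix a strategy that achieves \eqref{eq:approach} against every opponent. Fix
$\Lambda$, and let
\[
  m:=\min_{q\in\Delta(U^1)}\ \max_{b,d}\ \Lambda\cdot l(q,b,d).
\]
We construct a deterministic sequence of moves $(b_t,d_t)$. Once the moves
before time $t$ are fixed, they and the strategy determine the unconditional
law $x_t\in\Delta(U^1)$ of $a_t$. Choose $(b_t,d_t)$ with
$\Lambda\cdot l(x_t,b_t,d_t)\ge m$. Against this sequence,
$\Ex[\Lambda\cdot l_t]\ge m$ for every $t$. By \eqref{eq:identity},
$\bar l_t=p_t+\Lambda_t-y_{t-1}/t$ with $p_t\in\cA$, so
\[
  m\le\Ex[\Lambda\cdot\bar l_t]
   \le w_\cA(\Lambda)+\norm{\Lambda}\,\big(\Ex\delta_t+2M/t\big).
\]
By \eqref{eq:approach} and bounded convergence, $\Ex\delta_t\to0$. Thus
$m\le w_\cA(\Lambda)$, and any $q$ attaining $m$ satisfies \eqref{eq:B}. \qed
\end{pf}

\begin{rem}[The statement in \cite{misra}]
In \cite{misra} the direction $y_t-P(y_t)$ is normalized. This changes
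nothing, since \eqref{eq:B} is positively homogeneous in $\Lambda$. Also, (B)
and (S) are both listed there after ``if and only if''. As in Blackwell's
theorem, (S) has to be read as naming a successful strategy, since it is not a
property of all successful strategies. For example, let $U^1=\{0,1\}$,
$l(a,b,d)=a$ and $\cA=(-\infty,0]$. The actions $1,1,0,0,0,\dots$ violate (S)
at time 2, yet $y_t\to0$ by \eqref{eq:identity}.
\end{rem}

\begin{rem}[Uniformity]
Approachability is often required to be uniform over opponents
\cite{blackwell,perchet}. The proof gives this too, because \eqref{eq:rate} and
\eqref{eq:gap} imply
\[
  \Ex\sup_{t\ge n^2}\delta_t^2\le\sum_{k\ge n}\frac{2(54+36)M^2}{k^2}
  \le\frac{360M^2}{n}.
\]
\end{rem}

\section{Consequences of Theorem \ref{th:main}}

\subsection{Games with bounded disturbances}
The proof hardly uses the finiteness of $U^2$ and $\cD$. This settles the
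conjecture of \cite{misra}.

\begin{prop}\label{prop:bounded}
Theorem \ref{th:main} remains true if $U^2$ and $\cD$ are arbitrary nonempty
measurable spaces, $l$ is bounded and measurable, and strategies are required
to be measurable.
\end{prop}
\begin{pf}
Let $g(\Lambda,q):=\sup_{b,d}\Lambda\cdot l(q,b,d)$. This function is convex in
$q$, and it is continuous because $l$ is bounded. By Lemma \ref{lem:selection}
in the Appendix, a minimizer of $g(\Lambda,\cdot)$ can be chosen as a Borel
function of $\Lambda$. Under (B), this gives a measurable strategy obeying
(S). The rest of the proof of sufficiency is unchanged.

For necessity, put $m:=\min_q g(\Lambda,q)$ and fix $\epsilon>0$. Choosing the
moves so that $\Lambda\cdot l(x_t,b_t,d_t)\ge m-\epsilon$ gives
$m-\epsilon\le w_\cA(\Lambda)$ as before. Now let $\epsilon\to0$. \qed
\end{pf}

\subsection{Convergence of perturbed regrets}
Consider a player of a finite perturbed game with costs $c_d(a,b)$, where
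$a\in U^1$ is the player's own action and $b\in U^2$ is the joint action of the
others. Define a loss with one component for each pair $j,k\in U^1$ by
\[
  l(a,b,d)(j,k):=\mathbf{1}_{\{a=j\}}\,[c_d(j,b)-c_d(k,b)].
\]
Then $\bar l_t$ is the matrix of perturbed conditional regrets, and $y_t$ is
its modification by \eqref{eq:update}. For a matrix $\Lambda\ge0$, call
$q\in\Delta(U^1)$ \emph{invariant} if
\begin{equation}\label{eq:invariant}
  q(j)\sum_k\Lambda(j,k)=\sum_k q(k)\Lambda(k,j)\quad\forall j .
\end{equation}
Any stationary law of the finite Markov chain with jump rates $\Lambda(j,k)$,
$j\ne k$, is invariant. The rule and the computation below are those of
\cite[Theorem A]{hart}, applied to $y_t$.

\begin{prop}\label{prop:regret}
If $q_{t+1}$ is invariant for $[y_t]_+$ for every $t\ge1$, then $[y_t]_+\to0$
and $[\bar l_t]_+\to0$ almost surely, against every opponent.
\end{prop}
\begin{pf}
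Let $\cA$ be the nonpositive orthant. Then $y-P(y)=[y]_+$, and $w_\cA(\Lambda)$
equals $0$ if $\Lambda\ge0$ and $+\infty$ otherwise. If $q$ is invariant for
$\Lambda\ge0$, then
\[
  \Lambda\cdot l(q,b,d)=\sum_{j,k}q(j)\Lambda(j,k)[c_d(j,b)-c_d(k,b)]
\]
vanishes, because the coefficient of each $c_d(j,b)$ is zero by
\eqref{eq:invariant}. So (B) and (S) hold, and Theorem \ref{th:main} gives
$[y_t]_+\to0$. Finally, $\norm{y_t-\bar l_t}\le2M/t$ by \eqref{eq:identity}
and \eqref{eq:bounds}. \qed
\end{pf}

\begin{rem}
Algorithm 1 of \cite{misra} plays one normalized row of the regret matrix
rather than an invariant vector, and we make no claim about it. Nor do we claim
convergence to Robust Correlated Equilibrium, which requires the equilibrium
inequalities for each disturbance separately. Vanishing regret does not imply
this. Let $U^1=\{0,1\}$, let $U^2$ be a singleton, and take $c_1\equiv0$,
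$c_2(a,b)=a$ and $d_t\equiv1$. Always playing $1$ has zero regret, although
disturbance 2 forces every Robust Correlated Equilibrium onto the action $0$.
\end{rem}

\section{Conclusion and Future Work}
The modified average stays bounded and moves by $O(1/t)$ in round $t$. This
one estimate controls the momentum term in \eqref{eq:square}, and it also turns
the mean-square bound into almost sure convergence in \eqref{eq:gap}. The
modified Approachability theorem thus has an elementary proof, for finite and
for bounded disturbances alike. A natural next question is what players must
observe about the disturbances in order to learn a Robust Correlated
Equilibrium.

\appendix
\section{A useful result on measurable selection}
The following standard fact is needed only for Proposition \ref{prop:bounded}.

\begin{lem}\label{lem:selection}
Let $g:\mathbb{R}^L\times\Delta(U^1)\to\mathbb{R}$ be continuous, and convex in
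its second argument. Then the minimizer $q^*(\Lambda)$ of $g(\Lambda,\cdot)$
with least norm is a Borel function of $\Lambda$.
\end{lem}
\begin{pf}
The minimizers form a nonempty compact convex set, so $q^*$ is well defined.
The strictly convex function $g(\Lambda,q)+\norm{q}^2/n$ has a unique minimizer
$q^n(\Lambda)$, which is continuous in $\Lambda$ by uniqueness and compactness.
Comparing its values at $q^n$ and $q^*$ gives $\norm{q^n}\le\norm{q^*}$ and
$g(\Lambda,q^n)\le g(\Lambda,q^*)+1/n$. So every limit point of $(q^n)$ equals
$q^*$, and $q^*$ is a pointwise limit of continuous functions. \qed
\end{pf}

\end{document}
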